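# The Critical Particle Density for Constrained Tomographic Reconstruction with Spline Blobs on Random Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nonnegativity or box constraint makes a random particle image the only solution of its projection equations. The data are exact, the basis functions are centred at Poisson distributed nodes, the particles sit at nodes, and each basis function leaves a B-spline of order $r$ on the detector. The first part of the paper analyses a single camera. The second part treats convex planar domains, any fixed number $q\ge2$ of parallel-beam cameras, and $r\ge5$. We prove that uniqueness has a sharp threshold at a constant number of particles per pixel, determined by an explicit fixed point equation. For two axis-parallel cameras on a square and $r=5$ the constant is about $0.64$. The third part treats volumes with tensor product footprints of order $r\ge7$. There, two cameras with $O(d^2)$ pixels determine a number of particles of the optimal order $d^2$.

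**Keywords:** tomographic particle image reconstruction, constraining strategies, sharp threshold, B-splines, Cimmino algorithm

**MS Classification:** 65F22, 94A12, 60C05, 41A15

## 1 Introduction

Reconstruction from a few projections leads to a severely underdetermined system

$$Ax=b,\qquad b=Ax^{ex}. \tag{1}$$

A constrained iteration, such as the Constrained Cimmino algorithm of Petra, Popa and Schnörr [11], converges to some solution of (1) in $[0,1]^n$. It returns $x^{ex}$ from every starting point exactly when this solution is unique. In tomographic particle image velocimetry [4], $x^{ex}$ is a random cloud of particles, which one would like to make as dense as possible. The basic question is therefore at which density uniqueness is lost.

The experiments of [11] use overlapping blobs as basis functions. They report uniqueness for 20 particles seen by four cameras of 50 pixels, although deleting the dark pixels and the blobs that meet them still leaves a $128\times1901$ system.

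The subsequent analysis of Petra, Schnörr and Schröder [12, 13] concerns $0/1$ matrices and their perturbations. It obtains critical densities by comparing the numbers of rows and columns of this reduced system. With $q$ cameras and linear resolution $d$, such criteria stop at order $d^{-1/(q-1)}$ particles per pixel. Gaussian $m\times n$ matrices also have a vanishing ratio of sparsity to measurements, about $1/(2\log(n/m))$, as $n/m\to\infty$ [3]. We show that sufficiently wide blobs remove this decay, and we determine the exact planar threshold.

The model is the following. Let $\Omega\subset\mathbb R^2$ be bounded, open and convex. Let $\pi_jz=\theta_j\cdot z$, $j=1,\dots,q$, where $q\ge 2$ and the unit vectors $\theta_j$ are pairwise nonparallel. The *particles* $S$ and the *empty nodes* $X$ are independent Poisson processes on $d\Omega$, with intensities $\kappa/d$ and $\nu$. Here $\kappa,\nu>0$ are fixed. Let $B$ be the cardinal B-spline of order $r$, which has degree $r-1$ and support $[0,r]$, and put

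$$A_{(j,i),p}=B(\pi_jp-i),\qquad i\in\mathbb Z,\quad p\in S\cup X. \tag{2}$$

Zero rows are omitted. The image $x^{ex}$ has arbitrary values in $(0,1]$ on $S$ and vanishes on $X$. Thus $A$ has order $d$ rows and order $d^2$ columns, and a chord of $\Omega$ of length $\ell$ sees on average $\kappa\ell$ particles per pixel.

As in [11], the particles lie at nodes. Unlike [11], we use parallel beams, spline footprints in place of truncated Gaussian blobs, and an irregular grid, which was suggested in [12].

For $r\ge5$, Theorem 1 gives a constant $\kappa_c\in(0,\infty)$ that separates uniqueness from nonuniqueness. Section 2 identifies the particles that one camera can determine. Sections 3 and 4 show that below $\kappa_c$ the cameras, taking turns, determine all of them. Section 5 shows that this process stalls above $\kappa_c$. The main step, in Section 6, shows that using all equations simultaneously then does no better. Section 7 treats volumes.

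Several ideas come from earlier work. Moment curves and total positivity are established tools for recovering positive sources [2, 16], and local density conditions appear in [10]. Alternating local decoders are used for sparse Fourier transforms in [5], and their analysis by a recursion on trees goes back to work such as [8]. Nonnegative recovery with perturbed expander matrices is studied in [6]. The robust trees of Section 5 follow an idea of Riordan [14].

We write $c,C$ for positive constants independent of $d$, which may change from line to line. The abbreviation *whp* means with probability tending to one as $d\to\infty$. For random quantities, $o(\cdot)$ is meant in probability. Expected counts of configurations are computed by the Mecke formula [7]. *Cell* $i$ is the interval $(i,i+1)$. Almost surely, the projections of the nodes in each camera are distinct and nonintegral.

## 2 The one-camera problem revisited

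We use two classical facts.

**(B1)** [1] For $t_1<\dots<t_k$ and integers $i_1<\dots<i_k$, the determinant of $(B(t_a-i_e))_{a,e}$ is nonnegative. It is positive exactly when all diagonal entries are positive.

**(B2)** [17, Ch. 4] A spline of order $r$ with $k$ simple knots that vanishes on no interval has at most $r+k-1$ zeros away from its knots, counted with multiplicity.

Let $P\subset\mathbb R\setminus\mathbb Z$ be finite, with $N_i$ points in cell $i$. Starting from zero far to the left and far to the right, respectively, define two queues by

$$\begin{aligned}Q^-_{i+1}&=\min\{r-1,(Q^-_i+2N_i-1)_+\},\\ Q^+_{i-1}&=\min\{r-1,(Q^+_i+2N_i-1)_+\}.\end{aligned} \tag{3}$$

Cell $i$ is *saturated* if

$$D_i:=Q_i^-+2N_i+Q_i^+\ge r.$$

A point of $P$ is *hidden in* $P$ if its cell is saturated. This property is preserved when points are added. Splitting $P$ at every run of at least $r$ empty cells gives its *clusters*. Such a run resets the queues, so whether a point is hidden depends only on its cluster.

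**Lemma 1** *Let cell $i$ be saturated. Let $a\le i$ be the last index with $Q_a^-=0$, and $e\ge i$ the first with $Q_e^+=0$.*

*(i) Cells $a,\dots,e$ are saturated, and cell $i$ stays saturated when all points outside them are removed.*

*(ii) Cells $a$ and $e$ are occupied. The points in cells $a,\dots,e$ belong to one cluster, and there are at least $r/2$ of them.*

**Proof.** If cell $l$ is saturated and $Q_l^->0$, then

$$D_{l-1}\ge Q_l^-+1+\min\{r-1,Q_l^++2N_l-1\}\ge r.$$

Induction and symmetry give the first assertion. The second holds because $Q_a^-=Q_e^+=0$.

Since $D_a\ge r$, $Q_a^-=0$ and $Q_a^+\le r-1$, cell $a$ is occupied. The same holds for $e$. In a run of $r$ empty cells, numbered $k=0,\dots,r-1$, cell $k$ has $Q^-\le r-1-k$ and $Q^+\le k$, so it is not saturated. Hence no such run occurs between $a$ and $e$. Finally, the left queue is positive on $a+1,\dots,i$, so

$$Q_i^-\le Q_{a'}^-+\sum_{l=a'}^{i-1}(2N_l-1),\qquad a\le a'\le i. \tag{4}$$

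Together with its mirror image, this gives $r\le D_i\le2\sum_{l=a}^eN_l$. □

**Lemma 2** *Let $h$ be finitely supported in $\mathbb R\setminus\mathbb Z$ and negative only at points of $P$. Suppose that $\sum_th(t)B(t-i)=0$ for all $i$. Then every point of $\operatorname{supp}h$ lies in a saturated cell.*

**Proof.** A vector of a subspace is a sum of vectors of minimal support whose signs agree with its own [15]. We may therefore assume that $h$ has minimal support, say $T$ points with extreme cells $a$ and $e$.

By (B1), a set of points gives independent columns exactly when its points can be matched to distinct B-splines that are positive there. Indeed, the supports have equal length, so any matching can be made increasing. Hall's theorem and minimality show that $\operatorname{supp}h$ meets exactly $T-1$ B-splines. These are consecutive, since otherwise the relation would split. Thus $T=e-a+r+1$. By Cramer's rule and (B1), the signs of $h$ alternate.

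By monotonicity we may take $P$ to be the negative support of $h$. Let $\sigma^-$ equal $1$ if the first point of $\operatorname{supp}h$ is negative and $0$ otherwise. Define $\sigma^+$ likewise for the last point. Then $2|P|=T-1+\sigma^-+\sigma^+$.

For $a<l\le e$, the support points in cells $a,\dots,l-1$ are independent, so there are at most $l-a+r-1$ of them. Consequently

$$V_l:=\sum_{k=a}^{l-1}(2N_k-1)-\sigma^-\le r-1.$$

Induction in (3) now gives $Q_l^-\ge V_l$ for $a\le l\le e$. Adding the symmetric bound, we obtain

$$D_l\ge2|P|-(e-a)-\sigma^--\sigma^+=r.\qquad\square$$

**Lemma 3** *In the situation of Lemma 1, let $f\ge0$ be a spline of order $r$ on $[a,e+1]$, with simple integer knots, that vanishes at the points of $P$ in this interval. Then $f=0$ on cell $i$.*

**Proof.** Suppose not. Let $a',\dots,e'$ be the maximal run of cells around $i$, within $a,\dots,e$, on none of which $f$ vanishes identically. Extend the two outer polynomial pieces of this run to the whole line.

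The resulting spline has a zero of order at least $Q^-_{a'}$ at $a'$. Indeed, either $a'=a$ and $Q^-_{a'}=0$, or $f$ vanishes on the preceding cell and the order is at least $r-1$. The analogous statement holds at $e'+1$. Each point of $P$ in the run is at least a double zero. By (4), there are at least $D_i+e'-a'\ge r+e'-a'$ zeros. There are only $e'-a'$ knots, which contradicts (B2). □

Call $W\subset S$ a *stopping set* if $\pi_jp$ is hidden in $\pi_jW$ for all $p\in W$ and all $j$.

**Corollary 1** *If $S$ contains no nonempty stopping set, then $x^{ex}$ is the only nonnegative solution of* (1).

**Proof.** Let $x$ be another one and put $h=x-x^{ex}$. Since $\sum_iB(t-i)=1$, the entries of $h$ sum to zero. Its negative support is therefore a nonempty subset of $S$, and it is a stopping set by Lemma 2. □

## 3 The critical density

From now on $r\ge5$. Let $N$ be Poisson with mean $\lambda$. With independent counts of this law, (3) is a Markov chain that moves down by at most one. Balancing the flow across each level shows that its stationary law is proportional to $(w_0,\dots,w_{r-1})$, where

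$$w_0=1,\qquad w_{k+1}=e^\lambda\sum_{i=0}^kw_i\Pr(2N\ge k+2-i).$$

Let $Q,Q'$ have this law, with $Q,Q',N$ independent, and put

$$\psi(\lambda)=\Pr(Q+Q'+2N+2\ge r). \tag{5}$$

This is the probability that a point added to a Poisson process of rate $\lambda$ is hidden. The function $\psi$ is continuous, and it is strictly increasing by the monotone coupling of Poisson processes. A hidden point needs two other points in its cluster, by Lemma 1(ii), so

$$\psi(\lambda)\le C\lambda^2. \tag{6}$$

For measurable functions $u_j:\pi_j\Omega\to[0,1]$, define

$$\Lambda_j(u)(s)=\int_{\Omega\cap\{\pi_jz=s\}}\prod_{l\ne j}u_l(\pi_lz)\,dz,\qquad \Phi_\kappa(u)_j=\psi(\kappa\Lambda_j(u)),$$

where the integral is with respect to length. Set

$$\kappa_c=\inf\{\kappa:\ \Phi_\kappa\text{ has a nonzero fixed point}\}. \tag{7}$$

The map $\Phi_\kappa$ is monotone. Since the directions are transversal, continuity of translations in $L^1$ shows that $\Lambda_j(u)$ is continuous. Transversality also gives

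$$\|\Lambda_j(u)-\Lambda_j(u')\|_\infty\le C\sum_l\|u_l-u_l'\|_1. \tag{8}$$

**Theorem 1** *Consider the planar model* (2), *with $q\ge2$ and $r\ge5$ fixed.*

*(i) If $\kappa<\kappa_c$, then whp every nonnegative image supported on $S$ is the only nonnegative solution of its projection equations.*

*(ii) If $\kappa>\kappa_c$, then whp there is $h\ne0$ with $Ah=0$, $h\le0$ on $S$ and $h\ge0$ on $X$. In particular,* (1) *has infinitely many solutions in $[0,1]^n$, even when $x^{ex}$ is binary.*

The proof occupies Sections 4–6. We first locate the constant.

**Proposition 1** *We have $0<\kappa_c<\infty$. If $\ell$ is the supremum of the chord lengths of $\Omega$ in the ray directions, then*

$$\kappa_c\,\ell\ \ge\ \min_{\lambda>0}\frac{\lambda}{\psi(\lambda)^{q-1}}. \tag{9}$$

*Equality holds for a square with two axis-parallel cameras.*

**Proof.** Let a nonzero fixed point have supremum $y$, and put $\lambda=\kappa\ell y^{q-1}$. Then $y\le\psi(\lambda)$, which gives (9). The minimum is positive by (6).

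By monotone iteration, a nonzero $u\le\Phi_\kappa(u)$ yields a nonzero fixed point. On the square, $u\equiv\psi(\lambda)$ has this property when $\kappa\ell\ge\lambda/\psi(\lambda)$.

In general, let $E_j$ be the projections of a small closed disc in $\Omega$. The polygon $\bigcap_j\pi_j^{-1}E_j$ lies in $\Omega$, and its chords over all $s\in E_j$ have lengths bounded below. Thus $u_j=\frac12\mathbf 1_{E_j}$ satisfies $u\le\Phi_\kappa(u)$ for large $\kappa$. □

**Remark 1** For $r=5$, formula (5) reads

$$\psi(\lambda)=1-e^{-\lambda}\,\frac{(1+w_1)^2+2w_2+\lambda}{(w_0+\dots+w_4)^2}.$$

The right-hand side of (9) is approximately $0.64$, $0.76$ and $0.83$ for $q=2,3,4$.

**Remark 2** Below $\kappa_c$, the Constrained Cimmino algorithm with the projection onto $[0,1]^n$ converges whp to $x^{ex}$ from every starting point, by [11, Th. 4]. Above $\kappa_c$ it whp has other fixed points. All columns of $A$ have the same sum, so the solutions of minimal $\ell_1$-norm are exactly the nonnegative ones. Hence $\kappa_c$ is also the threshold for $\ell_1$-minimization.

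We shall need a local approximation. To *explore* from a root $(j,s)$, reveal the particles over the cells of camera $j$, moving outwards from the cell of $s$ until $r$ consecutive empty cells have been found on each side. Each particle $p$ found has the children $(l,\pi_lp)$, $l\ne j$. These are explored in the same way, with $p$ itself left out. In the *branching model*, every exploration uses a fresh copy of the Poisson process.

**Lemma 4** *Fix a depth and a number of roots. Suppose that the distances between roots of the same camera tend to infinity. Then the explorations can be coupled with independent branching models so that they agree with probability $1-o(1)$, uniformly in the roots. This also holds for the particle process restricted to a subset of $d\Omega$.*

**Proof.** The mean number of particles over a cell is bounded. Hence the number of strips examined in the branching models is tight, uniformly in $d$.

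Two strips of different cameras intersect in bounded area, and this intersection contains a new particle with probability $O(1/d)$. For the same reason, a strip contains a particle whose projection in another camera is within bounded distance of a given position with probability $O(1/d)$. So whp no strip is examined twice and no new particle is found in an intersection of examined strips. Off these intersections the two processes can be taken equal. □

Given marks on the leaves of an exploration, we propagate them towards the root as follows. Mark $(j,s)$ if $s$ is hidden in the set formed by $s$ and the projections of those particles found from $(j,s)$ all of whose children are marked.

Suppose that the leaves $(l,s')$ at depth $L$ of the branching model are marked independently with probabilities $u_l(s'/d)$. Then

$$\Pr\big((j,s)\text{ is marked}\big)=\Phi_\kappa^L(u)_j(s/d)+o(1), \tag{10}$$

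uniformly for $s$ at distance at least $\sqrt d$ from the ends of $d\pi_j\Omega$. For $L=1$, the retained particles give independent Poisson cell counts near $s$, with means $\kappa\Lambda_j(u)(s/d)+o(1)$, and the queues forget their past after $r$ empty cells. Induction and (8) give the general case.

## 4 Uniqueness below the critical density

**Proof of Theorem 1(i).** The functions $\Phi_\kappa^L(1)$ decrease to a fixed point, which must be zero. If $p$ lies in a stopping set and all leaves are marked, then all $q$ roots $(j,\pi_jp)$ are marked, at every depth. By Lemma 4 and (10), the expected number of such particles is at most

$$\kappa d\int_\Omega\prod_j\Phi_\kappa^L(1)_j(\pi_jz)\,dz+o(d)$$

for every fixed $L$. Hence, for each $\alpha>0$, whp all stopping sets have at most $\alpha d$ elements.

Now consider a stopping set of size $t\le\alpha d$, and use only two cameras. In each of them its projection has $k\le t/3$ clusters, by Lemma 1(ii). Consecutive points of a cluster are less than $r+1$ apart. Choose the order of the points, which of them begin clusters, the positions of those, and the remaining gaps. This bounds the volume of the possible projections in $\mathbb R^t$ by

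$$t!\sum_{k\le t/3}\binom tk\frac{(Cd)^k}{k!}(r+1)^{t-k}\le t!\,C^t(d/t)^{t/3}.$$

The two projections are linear coordinates in the plane. The expected number of stopping sets of size $t$ is therefore at most

$$\frac{(C/d)^t}{t!}\Big(t!\,C^t(d/t)^{t/3}\Big)^2\le\big(C(t/d)^{1/3}\big)^t.$$

For small $\alpha$, the sum over $3\le t\le\alpha d$ tends to zero. Corollary 1 completes the proof. □

## 5 Stopping sets above the critical density

Let $\kappa>\kappa_c$. Choose $\kappa_0<\kappa_1<\kappa$ such that $\Phi_{\kappa_0}$ has a nonzero fixed point $u$.

**Lemma 5** *There are nonempty finite unions $E_j\subset\pi_j\Omega$ of nondegenerate compact intervals, constants $\vartheta\in(0,1)$ and $c_0>0$, and functions $v_j$ that are continuous and positive on $E_j$ and zero elsewhere, such that*

$$\Phi_{\kappa_1}(\vartheta v)_j\ge v_j+c_0\quad\text{on }E_j. \tag{11}$$

*The lines $\pi_jz=s$, $s\in E_j$, meet $G:=\Omega\cap\bigcap_l\pi_l^{-1}E_l$ in lengths bounded below.*

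**Proof.** All components of $u$ are continuous and nonzero. For small $\tau>0$, choose $E_j\subset\{u_j>\tau\}$ containing all points with $u_j\ge2\tau$ at distance at least $\tau$ from the ends of $\pi_j\Omega$. Put $v_j=u_j\mathbf 1_{E_j}$.

By (8), $\Lambda_j(v)\ge\Lambda_j(u)-C\tau$. By (6), $\Lambda_j(u)\ge c\sqrt\tau$ on $E_j$. Therefore $\Lambda_j(v)\ge(1-C\sqrt\tau)\Lambda_j(u)$ on $E_j$, which also bounds the lengths below. Choose $\tau$ and $\vartheta$ so that $\kappa_1\vartheta^{q-1}(1-C\sqrt\tau)>\kappa_0$. Strict monotonicity of $\psi$ and compactness give (11). □

Split $S\cap dG$ into independent Poisson processes $S_1$ and $S_2$ with intensities $\kappa_1/d$ and $\delta/d$, where $\delta=\kappa-\kappa_1$. This section uses only $S_1$.

A cell of camera $j$ is *inner* if its distance from the complement of $dE_j$ is at least $\sqrt d$. For $S_1$, formula (10) holds on inner cells with the map $\Phi(u)_j:=\mathbf 1_{E_j}\Phi_{\kappa_1}(u)_j$.

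The iterates $\Phi^L(v)$ increase, and they converge uniformly by (8). Since $\Phi^L(\vartheta v)\ge\Phi^{L-1}(v)$, we can fix $L$ with

$$\Phi^L(v)-\Phi^L(\vartheta v)\le(1-\vartheta)c_0/4.$$

Call a root *robustly marked* if it is marked and stays marked when any one leaf is unmarked. Mark the leaves with probabilities $v$, and then keep each mark with probability $\vartheta$. A root that is marked, but not robustly, loses its mark with conditional probability at least $1-\vartheta$. Hence, with leaf probabilities $v$,

$$\Pr\big((j,s)\text{ is robustly marked}\big)\ge v_j(s/d)+3c_0/4-o(1). \tag{12}$$

Let $R$ be a large constant. We use the following terms.

- A position is *admissible* if it lies in an inner cell, at distance at least $1/R$ from $\mathbb Z$.
- A cluster of $\pi_jS_1$ is *regular* if its diameter is at most $R$ and its points are admissible and $1/R$-separated.
- An *item* is a pair $(p,j)$ with $p\in S_1$. It is the directed edge from $p$ to its cluster in camera $j$, in the incidence graph of particles and clusters.
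- An item is *nice* if its exploration to depth $L$ meets no particle twice, all the explored clusters are regular, and all leaves are admissible.

Choose $R$ so that, in the branching model, an admissible root fails to be nice with probability at most $c_0/4+o(1)$. We also require that at least half of the part of $dG$ over each inner cell has all its projections admissible. Both are possible because the explorations are tight and the directions are transversal.

Let $U_0$ be the set of all items. Let $U_{k+1}$ consist of the nice items that are robustly marked when their leaves in $U_k$ are marked. These sets decrease. In the branching model, (12) and induction show that, for large $d$ and all $k$,

$$\Pr(\text{an admissible root }(j,s)\text{ is in }U_k)\ge v_j(s/d)\ge c. \tag{13}$$

The expected number of items is $O(d)$. Let $\bar k(d)\to\infty$ sufficiently slowly. By the pigeonhole principle there is a deterministic $k=k(d)\in[1,\bar k(d)]$ with

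$$\mathbb E|U_k\setminus U_{k+1}|=o(d). \tag{14}$$

We fix this $k$. By a diagonal argument, the slow growth lets us use Lemma 4 at the depths needed to determine $U_k$.

**Lemma 6** *For every $\eta>0$ there is $\alpha>0$ such that the following holds whp. Every subgraph of the incidence graph that has at most $\alpha d$ particles, and only regular clusters, can be made a forest by deleting $\eta t+o(d)$ edges, where $t$ is its number of particles.*

**Proof.** Order the $t$ particles of a connected subgraph by breadth-first search. Call a particle *closing* if at least two of its clusters in the subgraph were met by earlier particles. Only closing particles increase the cycle rank, each by less than $q$.

There are at most $C^t$ choices of the ordered search tree, its camera labels and the set of closing particles. Integrate over the positions in order. The first particle contributes $Cd$. Any other lies in a strip of width $2R$ determined by its parent, and contributes $C$. A closing particle also lies in one of at most $qt$ transversal strips, and contributes only $Ct/d$.

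The expected number of particle sets supporting a connected subgraph of cycle rank above $\eta t$ is thus at most

$$Cd\,C^t(Ct/d)^{\eta t/q}.$$

For small $\alpha$, the sum over $4q/\eta\le t\le\alpha d$ tends to zero. The expected number of smaller connected subgraphs containing a cycle is $O(1)$. Summing over components proves the lemma. □

**Proposition 2** *Whp there is a stopping set $W\subset S_1$ whose particles lie only in regular clusters, and which contains all but $o(d)$ of the particles having all their items in $U_k$.*

**Proof.** Start with $Y=U_k\setminus U_{k+1}$. As long as possible, add to $Y$ an item of $U_{k+1}\setminus Y$ that has two leaves in $Y$, and record these two leaves. We claim that $|Y|$ remains $o(d)$.

Suppose that $|Y|$ reaches $\lceil\alpha d\rceil$, and stop there. Let $H$ consist of the clusters explored from the items of $Y$, together with their particles. It has bounded degree and $O(\alpha d)$ vertices. If $\alpha$ is small in terms of $\eta$, Lemma 6 turns $H$ into a forest by deleting $C\eta\alpha d+o(d)$ edges.

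Let $Y'\subset Y$ contain the initial items and those whose exploration, including its leaves, contains a deleted edge. By (14), $|Y'|\le C\eta\alpha d+o(d)$. Call the heads of these items *terminals*. From any item of $Y\setminus Y'$, following recorded leaves gives a nonbacktracking path in the forest to a terminal.

Take $y\in Y\setminus Y'$, with recorded leaves $y_1,y_2$. If $y_1\in Y'$, then $y$ is within bounded distance of a terminal. Otherwise, consider the vertex where the paths from $y_1$ to its two recorded leaves separate. Three different edges at this vertex lead to terminals: the two forward edges, and the backward edge, by way of $y_2$. A forest has no more such vertices than terminals.

The degrees are bounded, so it follows that

$$\alpha d\le|Y|\le C|Y'|\le C\eta\alpha d+o(d),$$

with $C$ independent of $\eta$ and $\alpha$. For small $\eta$ this is impossible. Since $\alpha$ can be arbitrarily small, the claim follows.

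For a set $U$ of items, let $\mathcal T(U)$ consist of the items with a regular cluster that are marked after one step when $U$ is marked. This map is monotone. Each item of $U:=U_k\setminus Y$ belongs to $U_{k+1}$ and has at most one leaf in $Y$. Hence $U\subset\mathcal T^L(U)$, and so $U$ lies in the greatest fixed point $U^*$ of $\mathcal T$.

Let $W$ be the set of particles with all items in $U^*$. Fix a regular cluster of camera $j$, and let $P$ be the set of its particles whose other items lie in $U^*$. The members of $W$ in this cluster are exactly those hidden in $\pi_jP$. By Lemma 1(i), they stay hidden when the others are removed. Thus $W$ is a stopping set. □

## 6 Nonuniqueness above the critical density

A stopping set only says that no single camera can make progress. We must also exclude a certificate of uniqueness that combines all cameras. To do so, we place weights on the empty nodes that imitate the projections of the particles of $S_2$. We call these particles *probes*.

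Let $Z_j$ be the union of the cells saturated by $\pi_jW$. Let $Z_j^*$ be the union of the cells containing the projection of a particle with all items in $U_k$. Both consist of inner cells. By Proposition 2, only $o(d)$ cells of $Z_j^*$ lie outside $Z_j$. We call these cells *exceptional*.

Let $\zeta_j(s)=\Pr(s\in Z_j^*)$. Over an inner cell, the number of particles with all items in $U_k$ has mean at least $c$, by (13) and Lemma 4. Its second moment is bounded. Hence $\zeta_j\ge c$ on inner cells, with $c$ independent of $k$. Give a probe the weight

$$\omega(p)=\prod_j\zeta_j(\pi_jp)^{-1}$$

if $\pi_jp\in Z_j^*$ for all $j$, and weight zero otherwise. Nonzero weights lie in $[1,C]$.

Let $\mu_j$ be the image under $\pi_j$ of Lebesgue measure on $G$. Its density is bounded above and below on $E_j$. In integrals over $G$ or against $\mu_j$, functions on the detector are rescaled by $d$.

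Divide the cells into *bins* of width $\varepsilon$, where $1/\varepsilon$ is an integer. On a bin of an inner cell, let $\xi_j$ be the total weight of the probes over the bin, divided by the expected number of probes over it. Put $\xi_j=0$ elsewhere. For every *bin function* $\varphi$, that is, every function constant on bins,

$$\int\xi_j\varphi\,d\mu_j=\frac1{\delta d}\sum_{p\in S_2}\omega(p)\varphi(\pi_jp). \tag{15}$$

For a function $F$ on the nodes, put

$$\langle F\rangle=\frac1{\nu d^2}\sum_{z\in X\cap dG}F(z)\prod_j\xi_j(\pi_jz).$$

**Lemma 7** *For fixed $\varepsilon$ the following hold whp. Constants may depend on $\varepsilon$, and in (iv) on $I$.*

*(i) The functions $\xi_j$ are bounded in $L^2(\mu_j)$, and $\int_I\xi_j\,d\mu_j=\mu_j(I)+o(1)$ for each fixed interval $I$.*

*(ii) For $j\ne l$, uniformly over bin functions $\varphi,\varphi'$ bounded by one,*

$$\langle(\varphi\circ\pi_j)(\varphi'\circ\pi_l)\rangle=\int_G(\xi_j\varphi)(\pi_jz)\,(\xi_l\varphi')(\pi_lz)\,dz+o(1).$$

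*(iii) Over every bin of an inner cell of camera $j$ there are $cd$ nodes of $X\cap dG$ whose bins in each camera $l\ne j$ are distinct and satisfy $\xi_l>0$.*

*(iv) For each fixed nondegenerate interval $I\subset E_j$, the set $dI$ contains $cd$ cells with $\xi_j>0$ on all their bins.*

**Proof.** The values of $\xi_j$ have bounded moments of all orders, uniformly in $k$. Apply Lemma 4 to the cells of the probes over the bins concerned. It shows that the values on inner cells have mean $1+o(1)$. It also shows that finitely many values are asymptotically independent, provided those of the same camera are far apart. The event in (iv) has probability bounded below for each inner cell, and the same independence property. Chebyshev's inequality gives (i) and (iv).

For (ii), let $\beta,\beta'$ be bins of cameras $j,l$, and let $K_{\beta\beta'}$ be the part of $dG$ lying over both. Define

$$M_{\beta\beta'}=\frac1\nu\sum_{z\in X\cap K_{\beta\beta'}}\ \prod_{i\ne j,l}\xi_i(\pi_iz)-\operatorname{area}(K_{\beta\beta'}).$$

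These entries have bounded moments, and all but $o(d^2)$ of them have mean $o(1)$.

Expand $\operatorname{tr}(MM^T)^2$ as a sum over two row indices and two column indices. Every other $\pi_i$ is a combination of $\pi_j$ and $\pi_l$ with both coefficients nonzero. So, for all but $o(d^4)$ terms, the four regions are disjoint and far apart in all other cameras, and the four entries are asymptotically independent. Thus $\mathbb E\operatorname{tr}(MM^T)^2=o(d^4)$, and the spectral norm of $M$ is $o(d)$.

The error in (ii) is $d^{-2}(\xi_j\varphi)^TM(\xi_l\varphi')$. Both vectors have norm $O(\sqrt d)$ by (i), so (ii) follows.

For (iii), call a bin *active* if it contains the projection of a probe of positive weight that is the only probe over each of its $q$ cells. Along the given strip choose $cd$ regions of $dG$, each of area at least $c$. Choose them so that, in every other camera, each lies over a single bin of an inner cell and these bins are distinct. Count the regions that contain an empty node and whose other bins are all active. By Lemma 4, this count has mean at least $cd$.

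Adding one probe or one empty node changes the count by a bounded amount. Adding one particle to $S_1$ changes membership in $U_k$ for at most $C_k$ items, because changes propagate only through nice explorations. It therefore changes the count by $O(C_k)$.

The expected number of relevant points is $O(d)$. Condition on their number and apply the bounded differences inequality [9], together with the Poisson tail bound. The count falls below half its mean with probability at most $C\exp(-cd/C_k^2)$. Since $k$ grows slowly, a union bound over the $O(d)$ bins proves (iii). □

**Proof of Theorem 1(ii).** Suppose that the assertion fails with probability bounded below along a sequence $d\to\infty$. Choose realizations on which it fails and on which Proposition 2 and Lemma 7 hold. By a diagonal choice, we may assume that the lemma holds eventually for each $\varepsilon$ and each interval with rational ends. The rest of the argument is deterministic, and we pass to subsequences freely.

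By Gordan's theorem of the alternative, there are splines $f_j$ of order $r$ with integer knots such that

$$F:=\sum_jf_j\circ\pi_j\quad\text{satisfies}\quad F<0\text{ on }S,\qquad F>0\text{ on }X. \tag{16}$$

*Step 1: normalization.* Let $\mathcal P$ be the space of tuples $(\gamma_j)$, $\gamma_j\in L^2(\mu_j)$, with $\sum_j\gamma_j\circ\pi_j=0$ almost everywhere on $G$.

Each interior point of $E_j$ is the projection of an interior point of $G$. Differentiating there, in the sense of distributions, along the rays of all other cameras gives $\gamma_j^{(q-1)}=0$. So $\gamma_j$ is a polynomial of degree at most $q-2$ on each component of $E_j$. In particular $\mathcal P$ is finite dimensional, and its relations hold everywhere in the interior of $G$.

Subtract a rescaled element of $\mathcal P$ from $(f_j)$, choosing it so that the resulting functions $g_j$ minimize $\max_j\sup_{Z_j}|g_j|$. This does not change $F$ at the nodes in $dG$. The minimum is positive, since $F<0$ on the nonempty set $W$. Scale it to one.

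On each cell of $Z_j$, the function $g_j$ is a bounded polynomial of bounded degree. It is therefore Lipschitz there, with a uniform constant. Redefine $g_j=0$ on the exceptional cells. By (15) and Lemma 7(i),(ii), the probes and empty nodes affected have total normalized weight $o(1)$.

*Step 2: the values at probes.* The measures

$$\frac1{\delta d}\sum_{p\in S_2}\omega(p)g_j(\pi_jp)\,\mathrm{Dirac}(\pi_jp/d)$$

converge weakly, along a subsequence, to $\gamma_j\mu_j$ with $|\gamma_j|\le1$. The functions $\gamma_j$ do not depend on $\varepsilon$.

Fix $\varepsilon$. On each bin let $\bar g_j$ be the weighted mean of $g_j$ over its probes, or zero if their weight is zero. By Lemma 7(i), $\xi_j\to1$ and $\xi_j\bar g_j\to\gamma_j$ weakly in $L^2(\mu_j)$. For $j\neq l$, the bilinear form $\int_G(\varphi\circ\pi_j)(\varphi'\circ\pi_l)$ has a bounded kernel, so it is compact.

Put $\bar F=\sum_j\bar g_j\circ\pi_j$. Lemma 7(ii), (15) and (16) give $\langle1\rangle=|G|+o(1)$ and

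$$\langle\bar F\rangle=\sum_j\int\xi_j\bar g_j\,d\mu_j+o(1)=\frac1{\delta d}\sum_{p\in S_2}\omega(p)F(p)+o(1)\le o(1).$$

At empty nodes of positive weight with no exceptional cell, $\bar F\ge F-C\varepsilon\ge-C\varepsilon$. Here $C$ is independent of $\varepsilon$. Since $|\bar F|\le q$, it follows that $\langle\bar F^2\rangle\le C\varepsilon+o(1)$.

On the other hand, expanding the square and using Lemma 7(ii) and compactness gives

$$\langle\bar F^2\rangle=\sum_j\int\xi_j(\bar g_j-\gamma_j)^2d\mu_j+\int_G\Big(\sum_j\gamma_j\circ\pi_j\Big)^2+o(1).$$

Letting $\varepsilon\to0$ shows that $(\gamma_j)\in\mathcal P$. Replace $g_j$ by $g_j-\gamma_j(\cdot/d)$. The first sum above, together with (15) and Lipschitz continuity, now gives

$$\frac1d\sum_{p\in S_2}\omega(p)g_j(\pi_jp)^2\to0. \tag{17}$$

By the minimality in Step 1, we still have

$$1\le\max_j\sup_{Z_j}|g_j|\le2. \tag{18}$$

*Step 3: a uniform lower bound.* Fix $\varepsilon$. By (17), only $o(d)$ bins of camera $l$ lie in an exceptional cell or carry a probe of positive weight with $|g_l|>\varepsilon$.

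Take any $s\in Z_j$. Lemma 7(iii) provides an empty node $z$ over the bin of $s$ that avoids all these bins in the other cameras. Then $|g_l(\pi_lz)|\le C\varepsilon$ for $l\ne j$. Since $F(z)>0$, we obtain $g_j(s)\ge-C\varepsilon$. As $\varepsilon$ is arbitrary, and $F<0$ on $W$, we conclude that

$$\inf_{Z_j}g_j\ge-o(1),\qquad\max_{p\in W}|g_j(\pi_jp)|=o(1). \tag{19}$$

*Step 4: the $r$-th derivative.* Inside the cells of $Z_j$, only the subtracted polynomials contribute to $g_j^{(r)}$. So, on each component of $dE_j$, this derivative is given by one polynomial in $s/d$ of bounded degree.

Fix $\varepsilon$ with $1/\varepsilon\ge2(r+q)$. By Lemma 7(iv) and (17), every fixed subinterval of $E_j$ contains, after scaling, a cell of $Z_j$ in each of whose bins $g_j$ takes a value $o(1)$. Interpolation at the points in every second bin shows that $g_j$ and all its derivatives are $o(1)$ on this cell. A second interpolation, over $q$ separated subintervals of each component, gives $g_j^{(r)}=o(1)$ uniformly on $Z_j$.

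*Step 5: the contradiction.* By (18), there is a cell of some $Z_j$ on which $\sup|g_j|\ge1$. Consider its run $a,\dots,e$ from Lemma 1, for $P=\pi_jW$. This run lies in $Z_j$ and has bounded length.

Translate it by an integer to a fixed position, and pass to a subsequence on which the cell counts are constant and both the particle positions and $g_j$ converge. By regularity, the limiting positions are distinct and stay inside their cells. By Step 4 and (19), the limit of $g_j$ is a nonnegative spline of order $r$ that vanishes at these positions. Lemma 3 forces it to vanish on the chosen cell, which contradicts $\sup|g_j|\ge1$. □

**Remark 3** The width of the blobs matters. For $r=2$, which is linear interpolation on the detector, every particle is hidden and $\psi\equiv1$. The conclusion of Lemma 5 then holds for every $\kappa_1>0$, with $v=\frac12$ on the sets $E_j$ from the proof of Proposition 1. The rest of Sections 5 and 6 does not use $r\ge5$. So for $r=2$, uniqueness fails whp at every fixed $\kappa>0$.

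## 7 Extension to volumes

Let $\Omega\subset\mathbb R^3$ be bounded and open. Let $S$ and $X$ again be independent Poisson processes on $d\Omega$ with intensities $\kappa/d$ and $\nu$, so that $\mathbb E|S|=\kappa|\Omega|d^2$. Let $\Pi_1,\Pi_2:\mathbb R^3\to\mathbb R^2$ be surjective linear maps with different kernels. A node with $\Pi_jp=(s,s')$ contributes $B(s-i)B(s'-i')$ to pixel $(i,i')$ of camera $j$.

**Theorem 2** *For $r\ge7$ there is $\kappa_*>0$ such that, if $\kappa<\kappa_*$, whp every nonnegative image supported on $S$ is the only nonnegative solution of its projection equations.*

**Proof.** Let $h\ne0$ be a null vector whose negative support $W$ lies in $S$. For a fixed camera, join two nodes of $\operatorname{supp}h$ if they share a pixel. Each component carries a null vector for that camera. Summing over $i'$ gives a nonzero one-dimensional null vector, because the first coordinates are almost surely distinct. By the proof of Lemma 2, it has at least $\lfloor(r+1)/2\rfloor\ge4$ negative entries.

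Every pixel met by a positive node is also met by a negative node. Hence the negative nodes of a component are connected by steps of sup-length at most $2r$ on the detector. Link two particles if they are this close in some camera. In each camera, the linked groups of $W$ then have at least four members.

Counting search trees as in Lemma 6, the expected number of linked sets of size $t$ is at most $Cd^2(C\kappa)^t$. For small $\kappa$, whp all of them therefore have $t\le C\log d$.

Order a linked component of $W$, of size $t\ge4$, by breadth-first search. It has at most $t/4$ groups in each camera, and the first particle opens one group in each. So at least $t/2+1$ particles open no group. Each of these lies within $2rt$ of an earlier particle in both cameras. This confines it to a region of volume at most $Ct^5$. The expected number of such configurations is at most

$$\sum_{4\le t\le C\log d}Cd^2\,C^t(Ct^5/d)^{t/2+1}=o(1).\qquad\square$$

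The order $d^2$ cannot be improved. Uniqueness among nonnegative vectors requires the columns indexed by $S$ to be independent, and there are only $O(d^2)$ rows.

## 8 Conclusions

For planar parallel-beam tomography with spline footprints of order at least five on a random grid, we determined the density at which constraints cease to identify a random particle image. It is a constant number of particles per pixel for every fixed number $q\ge2$ of cameras. The threshold is the same for nonnegativity, box constraints and $\ell_1$-minimization, and it depends neither on the intensities nor on the node density $\nu$.

The results concern exact data and particles located at nodes. They use subpixel information, and we make no claim of stability under noise or under displacement from the grid. For volumes we obtained the optimal order but not the sharp constant. That constant remains open, as do the sharp thresholds for Cartesian grids and for the truncated Gaussian blobs of [11].
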